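# Identification for Nonignorable Missing Data from Any Number of Domains: An Exact Criterion for Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a parameter can be recovered by pooling datasets that measure different variables and may all be missing not at random (MNAR). Existing answers based on completeness conditions concern particular designs. We give a necessary and sufficient criterion for any number of datasets on continuous variables, where each dataset has one missingness indicator that depends on variables it measures. The criterion is computed in polynomial time by two rewriting rules. At every law satisfying a single completeness condition, which holds generically, a marginal or conditional distribution is identified if and only if the criterion is met. At these laws, the mean of an outcome is identified only if its whole distribution is. If the criterion fails, the parameter is unidentified on an open dense set of laws, and no generic assumption on the target law restores identification. We also give an inverse probability weighted (IPW) estimator that is consistent for every identified outcome mean.

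## 1 Introduction

Data are missing not at random when the chance of recording a value depends on values that may themselves go unrecorded. Income surveys are a familiar case, as are clinical studies in which the sickest patients do not return. The observed data then rarely determine the parameter of interest, and information has to come from elsewhere.

One option is to restrict the missingness mechanism. Nabi et al. (2020) characterized the missing data graphs in which every positive full law is identified. Other models become identified under a *completeness* condition, which states that a conditional expectation operator is injective. Examples are shadow variable models (D'Haultfœuille, 2010; Miao et al., 2024), self-censoring models (Li et al., 2023) and categorical colluder models (Tikka and Karvanen, 2024).

Another option is to add data (Hirano et al., 2001; Sadinle and Reiter, 2019; Lee et al., 2026). Wang, Ghassami and Shpitser (2023) pooled an MNAR domain with an auxiliary domain that is missing at random (MAR) and does not measure the outcome. They identified the outcome mean in two designs, the second by means of completeness.

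Their work raises a general question. An analyst may hold a survey, a registry and a hospital database, each with its own variables and its own reasons for nonresponse. Which such collections identify a given parameter? The usual proof of non-identification exhibits two special laws, often built from independent variables. This cannot answer the question, because completeness excludes those laws. The second design of Wang et al. has such counterexamples and is nevertheless identified under completeness.

In this paper we answer the question for all designs in which each domain has one missingness indicator, depending on variables that the domain measures. We formulate one completeness condition, independent of the design, and show that generic laws satisfy it. Two rules then extract everything that the pooled data identify about marginal and conditional distributions. The main work is the converse. When the rules do not deliver the parameter, we show that *every* complete law has an observationally equivalent alternative with a different value of it.

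Several literatures are related. Gelman and Speed (1993) and Arnold et al. (2001) studied when conditional densities determine a joint density. Bareinboim et al. (2014) and Lee et al. (2024) gave graphical methods for combining selected samples, without completeness conditions. Evans and Didelez (2015) obtained generic recovery from selection bias by exploiting constraints on a discrete target law. Li and Luedtke (2023) and Graham et al. (2024) developed efficiency theory for sources that share conditional distributions with a target law, taking identification as given. We know of no earlier necessary and sufficient criterion for identification under completeness from an arbitrary collection of such sources.

Section 2 fixes the setting. Section 3 states the assumptions and the identification results, and Section 4 gives the estimator. Section 5 applies the criterion to several designs, and Section 6 discusses its scope. Proofs are in the Appendix.

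## 2 Preliminaries

**Missing data.** The full data vector $L=(L_v)_{v\in V}$, with $V$ finite, takes values in $\Omega=[0,1]^V$. Its density $p$ in the population of interest is the *target law*. We assume only that $p$ belongs to the set $\mathcal P$ of strictly positive continuous densities, which carries the supremum norm. A subset of $\mathcal P$ is *residual* if it contains a countable intersection of open dense sets. A property is *generic* if it holds on a residual set.

**Margins and interactions.** Let $\mathcal C$ be the continuous functions on $\Omega$ with the supremum norm, and let $\mathcal C_W$ be those that depend only on $x_W$. The dual $\mathcal M$ of $\mathcal C$ consists of the finite signed measures, with the total variation norm. We identify an integrable function $h$ with the measure $h\,dx$.

Let $J_v$ integrate out $x_v$ with respect to Lebesgue measure. On $\mathcal M$ it acts as the adjoint operator, which agrees with $J_v$ on functions. Define

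$$
h_W=\prod_{v\notin W}J_v\,h,\qquad \Delta_W=\prod_{v\in W}(I-J_v),\qquad Q_Fh=\Delta_Fh_F .
$$

Thus $p_W$ is the marginal density of $L_W$, and $\mathbb E[h\mid L_W]=(ph)_W/p_W$. The $Q_F$ are the projections of the Hoeffding (1948) decomposition:

$$
h_W=\sum_{F\subseteq W}Q_Fh,\qquad \Delta_W=\sum_{F\supseteq W}Q_F,\qquad Q_FQ_{F'}=0\quad(F\ne F').
$$

The equation $\Delta_Wh=0$ means that $h$ is a sum of terms, each of which omits at least one variable of $W$.

**Problem setup.** The variable $G$ indicates one of finitely many domains, each of positive probability. Domain $g$ measures the variables in a set $A_g\subseteq V$. Those in $O_g\subseteq A_g$ are always observed, and the rest are observed when a binary indicator $R$ equals one. Membership in the domain may depend on a set $S_g$, and $R$ may depend on a set $D_g$, where

$$
S_g\subseteq O_g\cap D_g,\qquad D_g\subseteq A_g .
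$$

These sets are known. The domain is MAR if $D_g\subseteq O_g$, and MNAR otherwise. A selected sample with no record of nonparticipants corresponds to $O_g=A_g$.

**Estimands.** We consider two kinds of parameter. The first is the conditional density $p_{U_0}/p_{B_0}$ for $B_0\subsetneq U_0\subseteq V$. This includes all margins and the target law itself. The second is

$$
\beta=\mathbb E[f(Y)],
$$

where $Y=L_y$ is an outcome and $f$ is bounded, measurable and not almost everywhere constant. For $\beta$ we set $U_0=\{y\}$ and $B_0=\emptyset$.

## 3 Identification

### 3.1 Data Fusion Assumptions

**Assumption 1 (Selection).** *In domain $g$, the density of $L_{A_g}$ is $p_{A_g}s_g$ for an unknown positive function $s_g\in\mathcal C_{S_g}$.*

**Assumption 2 (Missingness).** *$\Pr(R=1\mid L_{A_g},G=g)=\pi_g$ for an unknown function $\pi_g\in\mathcal C_{D_g}$ with values in $(0,1)$.*

These assumptions are in force throughout. An estimand is *identified* at $(p,s,\pi)$ if it takes the same value at every $(p',s',\pi')$ that gives the same observed law in each domain.

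A *source* is a pair $(U,B)$ with $B\subsetneq U$. It stands for knowledge of the conditional density $p_U/p_B$, and we call $B$ its *base*. Domain $g$ supplies $(O_g,S_g)$ and $(A_g,D_g)$, where a pair of equal sets is discarded. The list of all sources $(U_k,B_k)$, $k=1,\dots,m$, is the *design*.

For $q\in\mathcal C$ write $r^W=q_W/p_W$, and define the linear space

$$
\mathcal N(p)=\{q\in\mathcal C:\ r^{U_k}=r^{B_k}\text{ for all }k\}.
$$

**Proposition 1.** *The density $p_{U_0}/p_{B_0}$ is identified at $(p,s,\pi)$ if and only if $r^{U_0}=r^{B_0}$ for all $q\in\mathcal N(p)$. The mean $\beta$ is identified if and only if $\int(f-\beta)q\,dx=0$ for all $q\in\mathcal N(p)$.*

We may therefore speak of identification at $p$.

### 3.2 Completeness

**Assumption 3 (Completeness).** *For every $W\subseteq V$ and every $h\in\mathcal M$,*

$$
\Delta_Wh=0\ \text{ and }\ (ph)_W=0\quad\Longrightarrow\quad h=0 .
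$$

We call such a law *complete*. For a function $h$, the second premise is $\mathbb E[h\mid L_W]=0$. Taking $W=\{X,M\}$ and $h=h(X,Y)$ gives the usual condition for a shadow variable $M$. Assumption 3 imposes all conditions of this kind at once, including those for sums such as $h_1(X,Y)+h_2(M,Z)$.

The assumption plays the role that faithfulness plays for graphical models. In particular it excludes conditional independences in the target law. If $L_u$ and $L_v$ are independent given $L_W$, then $h=L_u-\mathbb E[L_u\mid L_W]$ violates it for the set $\{v\}$. Although strong, the assumption is generic.

**Proposition 2.** *The complete laws are residual in $\mathcal P$. They are also residual in $\mathcal P\cap C^\sigma$ with the $C^\sigma$ topology, for $\sigma=1,2,\dots,\infty$.*

Genericity results for ordinary completeness were given by Chen et al. (2014) and Andrews (2017).

### 3.3 The Reduced Design

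Say that source $k$ *covers* a set $F$ if $F\subseteq U_k$ and $F\not\subseteq B_k$. The following rules shrink the bases and leave the sets $U_k$ unchanged.

**Rule 1 (Overlap).** If sources $j$ and $k$ both cover $U_j\cap U_k$, replace both bases by $B_j\cap B_k$.

**Rule 2 (Cycle).** If $B_{k_1}\subseteq U_{k_2},\ B_{k_2}\subseteq U_{k_3},\ \dots,\ B_{k_t}\subseteq U_{k_1}$, replace each of these bases by their intersection.

Rule 1 generalizes the shadow variable argument. Rule 2 needs no completeness, and versions of it are known for cycles of conditional independences (Studený, 1992) and of conditional distributions (Evans, 2015).

Apply the rules in any order until neither changes a base. We call the result $(U_k,B_k^*)_{k\le m}$ the *reduced design*, and write $\mathcal N^*(p)$ for the corresponding space. At most $m|V|$ applications change a base. Each is found by inspecting pairs of sources or computing strongly connected components, so the reduction takes polynomial time.

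**Proposition 3.** *For every $p\in\mathcal P$ we have $\mathcal N^*(p)\subseteq\mathcal N(p)$. Equality holds if $p$ is complete.*

The proof of equality uses Assumption 3 only through one condition for each application of Rule 1. For $h_j\in\mathcal C_{B_j}$ and $h_k\in\mathcal C_{B_k}$, with the bases current at that step,

$$
\mathbb E[h_j-h_k\mid L_{U_j\cap U_k}]=0\quad\Longrightarrow\quad h_j=h_k. \tag{1}
$$

The reduction thus lists the completeness conditions that an analysis needs to defend.

### 3.4 The Identification Criterion

Our criterion asks that a single reduced source contain the estimand:

$$
U_0\subseteq U_k\ \text{ and }\ B_k^*\subseteq B_0\quad\text{for some }k. \tag{2}
$$

**Theorem 1 (Identification under completeness).** *Let $p$ be any complete law.*

*(a) The density $p_{U_0}/p_{B_0}$ is identified at $p$ if and only if (2) holds.*

*(b) The mean $\beta$ is identified at $p$ if and only if some source with $y\in U_k$ has $B_k^*=\emptyset$.*

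Hence all complete laws agree on which of these estimands are identified. By (b), either the distribution of $Y$ is identified, or no mean of a nonconstant bounded function of $Y$ is.

To see why necessity is difficult, suppose that we perturb a feature of $p$ that no source determines. The known conditionals carry the perturbation to other margins, and it may return to the variables where it began. Correcting for this requires solving integral equations whose individual operators are injective but typically have no bounded inverse. We show that once the design is reduced, completeness makes the system as a whole solvable for every right-hand side (Lemma 2).

The next result shows that no other generic condition could take the place of Assumption 3 and identify more.

**Theorem 2 (No generic assumption suffices).** *Suppose that (2) fails for an estimand of either kind.*

*(a) The estimand is unidentified on an open dense subset of $\mathcal P$ that contains every complete law.*

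*(b) Every residual set $\mathcal R\subseteq\mathcal P$ contains two laws that give different values of the estimand and, with suitable $s$ and $\pi$, the same observed law.*

Theorems 1 and 2 give a zero–one law: in every design, each estimand is generically identified or generically unidentified. Part (b) shows that a failure persists when the competing law is also required to be complete.

For means, a negative verdict carries over to categorical data.

**Proposition 4.** *Let each $L_v$ take finitely many values, at least two, and let $f$ be nonconstant. If no source with $y\in U_k$ has $B_k^*=\emptyset$, then $\beta$ is unidentified at Lebesgue-almost every positive law.*

A positive verdict carries over whenever the conditions (1) hold, with the same proof. For categorical data they are rank conditions.

## 4 Estimation

Suppose that we observe $n$ independent units from the pooled domains, and let $\hat{\mathbb E}$ denote the sample mean. Put $\lambda_g=\Pr(G=g)$. Each source has an indicator $\delta_k$ and a true weight $w_k^0\in\mathcal C_{B_k}$:

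$$
\begin{aligned}
&\delta_k=1\{G=g\}, && w_k^0=1/(\lambda_gs_g) &&\text{for the source }(O_g,S_g),\\
&\delta_k=1\{G=g,R=1\}, && w_k^0=1/(\lambda_gs_g\pi_g) &&\text{for the source }(A_g,D_g).
\end{aligned}
$$

We fit the weights by making every two weighted samples agree on the variables they share. Let

$$
\Gamma_n(w)=\sum_k\big|\hat{\mathbb E}[\delta_kw_k]-1\big|
+\sum_{j<k}\sup_t\Big|\hat{\mathbb E}\big[(\delta_jw_j-\delta_kw_k)\,1\{L_{U_j\cap U_k}\le t\}\big]\Big| .
$$

**Proposition 5.** *Let $\mathcal W\subset\prod_k\mathcal C_{B_k}$ be compact and contain $w^0$, and let $\hat w$ minimize $\Gamma_n$ over $\mathcal W$. Fix a source $k$ with $y\in U_k$. If $\beta$ is identified at $p$, then*

$$
\hat\beta_{IPW}=\hat{\mathbb E}[\delta_k\hat w_kf(Y)]\longrightarrow\beta\quad\text{almost surely}.
$$

The class $\mathcal W$ may be a compact parametric family or a Hölder ball. Matching weighted moments across domains is the idea behind the estimators of Wang et al. (2023). Proposition 5 shows that pairwise matching is enough in every design.

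## 5 Application to Data Fusion Designs

We write each source as the conditional distribution that it reveals.

**The designs of Wang et al.** Both have the sources $p(X)$ and $p(M\mid X)$. Model 1 adds $p(Y\mid X,M)$, and two applications of Rule 2 empty all the bases. Model 2 adds $p(M\mid X,Y)$. Rule 1, applied to the overlap $\{X,M\}$, reduces this base to $\{X\}$, and Rule 2 then empties it. The one instance of (1) follows from their completeness assumption.

**Two self-censored domains.** One domain measures $(M,Y)$, with response depending on $Y$. Another measures $(M,Z)$, with response depending on $Z$. The sources $p(M\mid Y)$ and $p(M\mid Z)$ both cover $\{M\}$, so Rule 1 empties both bases. Under completeness $\beta$ is identified, although neither domain is MAR.

**No common shadow variable.** Take the sources $p(M\mid Y,Z)$ and $p(Y\mid M,Z')$. Every variable now affects response in one of the domains. Both sources still cover $\{M,Y\}$, so $\beta$ is again identified under completeness.

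**A design that fails.** Take the sources

$$
p(Y\mid Z,Z'),\qquad p(M\mid Y),\qquad p(Z\mid M),\qquad p(Z').
$$

Every variable is measured in some domain where it does not affect response. Yet neither rule changes a base, so $\beta$ is unidentified at every complete law.

Now add the margin $p(Z)$. Rule 1 empties the base of $p(Z\mid M)$. That source then covers $\{M\}$, which empties the base of $p(M\mid Y)$. This source in turn covers $\{Y\}$, which empties the last base. The joint law of $(Y,Z,Z')$ becomes identified.

## 6 Discussion

We have shown that two rules account for all generic identification of margins, conditionals and outcome means from pooled MNAR domains. The criterion depends only on which variables each domain measures and which affect selection and response. It can therefore be used before data collection to decide whether a further dataset would help.

Our notion of genericity is topological, and completeness conditions are in general untestable (Canay et al., 2013). A positive verdict should be accompanied by a substantive case for the conditions (1), especially when a few variables must be complete for many. We prove consistency of the estimator but no rate of convergence. Conditional independences and parametric restrictions on the target law are not generic, and may identify more than (2) allows. Domains with several missingness indicators, or with response depending on variables they do not measure, are outside our model.

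## References

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics* 199.

Arnold, B. C., Castillo, E. and Sarabia, J. M. (2001). Conditionally specified distributions: an introduction. *Statistical Science* 16.

Bareinboim, E., Tian, J. and Pearl, J. (2014). Recovering from selection bias in causal and statistical inference. *AAAI*.

Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

Evans, R. J. (2015). Smoothness of marginal log-linear parameterizations. *Electronic Journal of Statistics* 9.

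Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Gelman, A. and Speed, T. P. (1993). Characterizing a joint probability distribution by conditionals. *Journal of the Royal Statistical Society B* 55. Corrigendum in volume 61 (1999).

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica* 69.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Kellerer, H. G. (1964). Maßtheoretische Marginalprobleme. *Mathematische Annalen* 153.

Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

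Lee, J. J. R., Ghassami, A. and Shpitser, I. (2024). A general identification algorithm for data fusion problems under systematic selection. arXiv:2404.06602.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS Journal of Data Science* 1.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. *ICML*.

Rabinovich, V., Roch, S. and Silbermann, B. (2004). *Limit Operators and Their Applications in Operator Theory*. Birkhäuser.

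Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill.

Sadinle, M. and Reiter, J. P. (2019). Sequentially additive nonignorable missing data modelling using auxiliary marginal information. *Biometrika* 106.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference on Information Theory*.

Tikka, S. and Karvanen, J. (2024). Full law identification under missing data with categorical variables. arXiv:2402.05633.

Wang, Z., Ghassami, A. and Shpitser, I. (2023). Identification and estimation for nonignorable missing data: a data fusion approach. arXiv:2311.09015.

## Appendix A. PROOFS

We use three standard facts.

**(F1)** If $W\subseteq U$, then $r^W=\mathbb E[r^U\mid L_W]$. Hence $\|r^W\|_{L^2(p)}\le\|r^U\|_{L^2(p)}$. Equality of the norms is equivalent to $r^U=r^W$, and also to $r^U\in\mathcal C_W$. Moreover, $\mathcal C_B\cap\mathcal C_{B'}=\mathcal C_{B\cap B'}$.

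**(F2)** Put $c_{N,W}(x)=\cos(2\pi N\sum_{v\in W}x_v)$. For $e\in\mathcal C$ and $v\in W$, we have $J_v(e\,c_{N,W})\to0$ uniformly as $N\to\infty$. This follows by integration by parts for polynomial $e$, and by approximation in general.

**(F3)** A bounded operator $T$ between Banach spaces is onto if and only if there is $c>0$ with $\|T^*u\|\ge c\|u\|$ for all $u$. In that case every $z$ has a preimage of norm at most $2\|z\|/c$, and the range of $T^*$ is the annihilator of $\ker T$ (Rudin, 1991, Chapter 4).

### A.1 Proof of Proposition 1

Drop the index $g$. The observed law of a domain is equivalent to the pair of functions $p_Os$ and $p_As\pi$. If $(p',s',\pi')$ gives the same pair, then $p'_O/p_O\in\mathcal C_S$ and $p'_A/p_A\in\mathcal C_D$. So $p'\in\mathcal N(p)$ by (F1).

Conversely, let $p'\in\mathcal P\cap\mathcal N(p)$. The functions

$$
s'=s\,\frac{p_S}{p'_S}\in\mathcal C_S,\qquad \pi'=\pi\,\frac{s}{s'}\,\frac{p_D}{p'_D}\in\mathcal C_D \tag{3}
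$$

reproduce the pair. They satisfy Assumptions 1 and 2 provided that $\pi'<1$. This holds for $p'=p+tq$ when $q\in\mathcal N(p)$, $\int q=0$ and $t$ is small.

Each condition in the proposition is linear in $q$ and holds for $q=p$. For $q=p'$ it says that the estimand has the same value at $p$ and $p'$. Since $p\in\mathcal N(p)$, the proposition follows. ∎

### A.2 Proof of Proposition 2

The annihilator in $\mathcal M$ of the subspace $p\,\mathcal C_W+\Delta_W\mathcal C$ is $\{h:(ph)_W=0,\ \Delta_Wh=0\}$. By the Hahn–Banach theorem, $p$ is complete if and only if

$$
p\,\mathcal C_W+\Delta_W\mathcal C\ \text{ is dense in }\mathcal C\text{ for every }W\subseteq V. \tag{4}
$$

This is trivial for $W=\emptyset$, because $\Delta_\emptyset=I$.

Fix $W\ne\emptyset$, a polynomial $e$ with rational coefficients, and a rational $\eta>0$. Consider the set of $p$ for which $e$ is at distance less than $\eta$ from the subspace in (4). This set is open, and the complete laws are the intersection of these countably many sets. Positive polynomial densities are dense in each of the spaces in the proposition. It therefore suffices to approximate such a density $p^0$, in $C^\infty$, by members of the set.

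Let $d$ be the degree of $p^0$. Let $P_v$ be the $L^2[0,1]$-orthogonal projection, in the variable $x_v$, onto polynomials of degree at most $d$. Define the smooth function

$$
\psi_N=\sqrt2\,\prod_{v\in W}(I-P_v)\,c_{N,W}\in\mathcal C_W .
$$

For each $v\in W$ we have $J_v(p^0\psi_N)=0$, so $p^0\psi_N\in\Delta_W\mathcal C$.

Since $P_v$ has a polynomial kernel, (F2) gives $\psi_N=\sqrt2\,c_{N,W}+o(1)$ uniformly. Using (F2) again,

$$
e\psi_N^2-e=e\,c_{2N,W}+o(1)=\Delta_W(e\,c_{2N,W})+o(1).
$$

Fix $N$ so large that $e\psi_N^2-e$ is at distance less than $\eta$ from $\Delta_W\mathcal C$. Put $p^\varepsilon=p^0+\varepsilon e\psi_N$. For every $\varepsilon>0$, the function

$$
p^\varepsilon\,\frac{\psi_N}{\varepsilon}-e=\frac{p^0\psi_N}{\varepsilon}+(e\psi_N^2-e)
$$

is at distance less than $\eta$ from $\Delta_W\mathcal C$. For small $\varepsilon$, the normalization of $p^\varepsilon$ therefore lies in the required set. It tends to $p^0$ in $C^\infty$ as $\varepsilon\to0$. ∎

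### A.3 Proof of Proposition 3

By (F1), the constraint from source $k$ is $r^{U_k}\in\mathcal C_{B_k}$. Shrinking a base strengthens it, which gives the inclusion. Now let $p$ be complete, and let $q$ satisfy the constraints before a rule is applied.

For Rule 1, put $W=U_j\cap U_k$ and $h=r^{U_j}-r^{U_k}$. Then $\mathbb E[h\mid L_W]=r^W-r^W=0$. Also $\Delta_Wh=0$, because $W$ is contained in neither base. Hence $r^{U_j}=r^{U_k}$, and this function lies in $\mathcal C_{B_j\cap B_k}$.

For Rule 2, read the indices cyclically. By (F1),

$$
\|r^{U_{k_i}}\|_{L^2(p)}=\|r^{B_{k_i}}\|_{L^2(p)}\le\|r^{U_{k_{i+1}}}\|_{L^2(p)} .
$$

Equality must hold throughout, so all the $r^{U_{k_i}}$ coincide. Their common value lies in every $\mathcal C_{B_{k_i}}$, and thus depends only on the intersection of the bases. ∎

### A.4 Two Lemmas on Reduced Designs

In Sections A.4–A.7, sources, bases and covering refer to the reduced design. Let $\mathcal B$ be the set of distinct bases. For $B\in\mathcal B$, let $\mathcal I_B$ be the family of sets covered by some source with base $B$.

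For distinct $B,B'\in\mathcal B$, draw an arrow $B\to B'$ if $B\subseteq U_k$ for some source $k$ with base $B'$. An element of $\mathcal A\subseteq\mathcal B$ is *initial* in $\mathcal A$ if it receives no arrow from $\mathcal A$. It is *terminal* in $\mathcal A$ if it sends no arrow to $\mathcal A$.

**Lemma 1.**

*(i) The families $\mathcal I_B$ are disjoint, and the arrows form no directed cycle.*

*(ii) Let $H$ be initial in $\mathcal A$ and let $F\in\mathcal I_H$. If some element of $\mathcal A$ contains $F$, then some terminal element of $\mathcal A$ contains $F$.*

*(iii) If (2) fails, there are sets $W_0=U_0,W_1,\dots,W_\ell$, none contained in $B_0$, such that $W_{i+1}\in\mathcal B$ and $W_i\in\mathcal I_{W_{i+1}}$ for $i<\ell$, and no source covers $W_\ell$.*

*Proof.* (i) If sources $j$ and $k$ cover a common set, they both cover $U_j\cap U_k$. Their bases are then equal, since Rule 1 makes no change. A directed cycle of distinct bases would be changed by Rule 2.

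(ii) Suppose that $F\subseteq B$ and $B\to B'$, with both bases in $\mathcal A$. Then $F\subseteq U_k$ for a source $k$ with base $B'$. As $H$ is initial, $B'\ne H$. By (i), source $k$ does not cover $F$, so $F\subseteq B'$. Following arrows within $\mathcal A$ leads to a terminal element containing $F$.

(iii) As long as some source $k_{i+1}$ covers $W_i$, let $W_{i+1}$ be its base. For $i\ge1$ this gives an arrow $W_i\to W_{i+1}$, so the process stops. We have $W_0\not\subseteq B_0$ by the definition of the estimand. Suppose that $W_i\subseteq B_0$ for some $i\ge1$. Then $W_i\subseteq U_0\subseteq U_{k_1}$, so $k_1,\dots,k_i$ meet the premise of Rule 2 and have equal bases. Hence $W_1\subseteq B_0$ and $k_1$ satisfies (2), a contradiction. ∎

Define the projections $\Pi_B=\sum_{F\in\mathcal I_B}Q_F$ and $\Pi=\sum_B\Pi_B$, and the operator

$$
T_p:\mathcal C\to\Pi\mathcal C,\qquad T_pq=\sum_{B\in\mathcal B}\Pi_B\big(q-p\,r^B\big).
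$$

We have $(q-pr^B)_B=0$. For a source $k$ with base $B$, it follows that

$$
p_{U_k}\big(r^{U_k}-r^B\big)=\sum_{F\text{ covered by }k}Q_F\big(q-p\,r^B\big). \tag{5}
$$

By Lemma 1(i), therefore, $\ker T_p=\mathcal N^*(p)$.

The dual of $\Pi\mathcal C$ is $\Pi\mathcal M$, with an equivalent norm. For $u\in\Pi\mathcal M$,

$$
T_p^*u=\sum_Ba^B,\qquad a^B=\Pi_Bu-\frac{(p\,\Pi_Bu)_B}{p_B}. \tag{6}
$$

These measures satisfy $\Pi_Ba^B=\Pi_Bu$ and $(pa^B)_B=0$, as well as

$$
Q_Fa^B=0\quad\text{unless }F\in\mathcal I_B\text{ or }F\subseteq B. \tag{7}
$$

For any family $(a^B)$ satisfying (7), and any terminal element $B$ of a set $\mathcal A$,

$$
\Delta_Ba^{B'}=0\quad\text{for all }B'\in\mathcal A\setminus\{B\}. \tag{8}
$$

Indeed, a set $F\supseteq B$ with $Q_Fa^{B'}\ne0$ would give an arrow $B\to B'$.

**Lemma 2.** *If $p$ is complete, then $T_p$ is onto.*

The proof isolates a maximal set of variables in which an approximate null vector of $T_p^*$ can oscillate. This device is in the spirit of the method of limit operators (Rabinovich et al., 2004).

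*Proof.* Call a bounded sequence of tuples of measures $a_n=(a_n^B)_{B\in\mathcal B}$ *admissible* if each tuple satisfies (7) and, in total variation,

$$
(pa_n^B)_B\to0\ \text{ for every }B,\qquad \sum_Ba_n^B\to0. \tag{9}
$$

It suffices to show that every admissible sequence tends to zero. Indeed, if $\|u_n\|=1$ and $T_p^*u_n\to0$, then (6) defines an admissible sequence. This would give $u_n=\sum_B\Pi_Ba_n^B\to0$, which is impossible. So $T_p^*$ is bounded below, and (F3) applies.

*Step 1: smoothing.* Let $\phi_0,\dots,\phi_N$ be the piecewise linear hat functions on the grid of mesh $1/N$ in $[0,1]$. The kernel

$$
\kappa_N(t,t')=\sum_{i=0}^N\frac{\phi_i(t)\phi_i(t')}{\int\phi_i}
$$

is symmetric and nonnegative, integrates to one in each argument, and vanishes when $|t-t'|\ge2/N$. Let $K_v^N$ apply this kernel in the variable $x_v$, on $\mathcal C$ and by duality on $\mathcal M$. It has norm one, commutes with all the operators $J_w$, and satisfies $J_vK_v^N=J_v$. Moreover,

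$$
\|K_v^N(pa)-pK_v^Na\|\le\omega(2/N)\|a\|,
$$

where $\omega$ is the modulus of continuity of $p$. Consequently, if $(a_n)$ is admissible and $N_n\to\infty$, then $(I-K_v^{N_n})a_n$ is admissible. Here operators act on each component of the tuple.

*Step 2: a maximal set.* Suppose that some admissible sequence does not tend to zero. Choose $C\subseteq V$ maximal such that some sequence of this kind has $\Delta_Ca_n=a_n$ for all $n$. The empty set qualifies, so $C$ exists. Pass to a subsequence along which every $\|a_n^B\|$ converges and at least one limit is positive. Let $\mathcal A$ be the set of bases with a positive limit.

Let $v\notin C$ and $N_n\to\infty$. The admissible sequence $(I-K_v^{N_n})a_n$ is fixed by $\Delta_{C\cup\{v\}}$, so it tends to zero by maximality. Put $K^N=\prod_{v\notin C}K_v^N$. Telescoping gives

$$
a_n-K^{N_n}a_n\to0\quad\text{whenever }N_n\to\infty. \tag{10}
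$$

*Step 3: no terminal element of $\mathcal A$ contains $C$.* Suppose that $B\supseteq C$ is terminal. Write $b_n=a_n^B$ and $W=B\setminus C$. The components outside $\mathcal A$ tend to zero, so (8) and (9) give $\Delta_Bb_n\to0$. Since $\Delta_Cb_n=b_n$, this says that $\Delta_Wb_n\to0$.

For $\alpha\in\mathcal C_W$ and $\gamma\in\mathcal C$,

$$
(p\alpha\,b_n)_C=\big(\alpha\,(pb_n)_B\big)_C\to0,\qquad
\big((\Delta_W\gamma)\,b_n\big)_C=(\gamma\,\Delta_Wb_n)_C\to0 .
$$

The first identity uses $W\cup C=B$. The second follows by testing against $\mathcal C_C$, since multiplication by a function of $x_C$ commutes with $\Delta_W$. By (4) and the boundedness of $(b_n)$, we obtain $(eb_n)_C\to0$ for every $e\in\mathcal C$.

For fixed $N$, the measure $K^Nb_n$ is a finite sum of terms $e'\,(eb_n)_C$, with $e,e'\in\mathcal C$ not depending on $n$. It therefore tends to zero. Hence $K^{N_n}b_n\to0$ if $N_n\to\infty$ slowly enough. By (10), $b_n\to0$, which contradicts $B\in\mathcal A$.

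*Step 4: some terminal element of $\mathcal A$ contains $C$.* Let $H$ be initial in $\mathcal A$. There is an $F\in\mathcal I_H$ with $Q_Fa_n^H\not\to0$. Otherwise (7) would give $a_n^H-(a_n^H)_H\to0$, then (9) would give $p_H\,(a_n^H)_H\to0$, and so $a_n^H\to0$.

We have $F\supseteq C$, because $Q_F\Delta_C=0$ otherwise. By (9), $Q_Fa_n^B\not\to0$ for some $B\ne H$, and this $B$ lies in $\mathcal A$. By (7) and Lemma 1(i), $F\subseteq B$. Lemma 1(ii) now gives a terminal element containing $F$, and hence $C$. This contradicts Step 3. ∎

### A.5 Proof of Theorem 1

By Proposition 3, $\mathcal N(p)=\ker T_p$.

*Sufficiency.* Suppose that (2) holds and $q\in\mathcal N(p)$. Then $r^{U_k}\in\mathcal C_{B_0}$, so $r^{U_k}=r^{U_0}=r^{B_0}$ by (F1). By Proposition 1 the density is identified. Taking $U_0=\{y\}$ and $B_0=\emptyset$ identifies the law of $Y$, and hence $\beta$.

*Necessity in (a).* Suppose that (2) fails, and take $W_0,\dots,W_\ell$ from Lemma 1(iii). Consider $q_N=p\,c_{N,W_\ell}$.

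No source covers $W_\ell$, so each source $k$ falls into one of two cases. If $W_\ell\subseteq B_k^*$, then $q_N$ satisfies its constraint exactly. If $W_\ell\not\subseteq U_k$, then the margins of $q_N$ on $U_k$ and $B_k^*$ tend to zero by (F2). By (5), $T_pq_N\to0$.

Lemma 2 and (F3) show that the distance from $q_N$ to $\ker T_p$ tends to zero. Since $(q_N)_{W_\ell}/p_{W_\ell}=c_{N,W_\ell}$, for large $N$ there is a $q\in\mathcal N(p)$ with

$$
\|r^{W_\ell}-c_{N,W_\ell}\|_\infty<1 .
$$

The cosine takes both values $\pm1$ as any one variable in $W_\ell\setminus B_0$ varies. Hence $r^{W_\ell}\notin\mathcal C_{B_0}$.

We claim that $r^{W_i}\in\mathcal C_{B_0}$ implies $r^{W_{i+1}}\in\mathcal C_{B_0}$ for $i<\ell$. Let $k$ be a source with base $W_{i+1}$ that covers $W_i$, and put

$$
h=r^{W_{i+1}}-r^{W_i}=r^{U_k}-r^{W_i}.
$$

By (F1), $\mathbb E[h\mid L_{W_i}]=0$. Also $\Delta_{W_i}h=0$, because $W_i$ is contained in neither $W_{i+1}$ nor $B_0$. Completeness gives $h=0$, which proves the claim.

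It follows that $r^{U_0}\notin\mathcal C_{B_0}$. By Proposition 1, the density is not identified.

*Necessity in (b).* Suppose that $\beta$ is identified. Then the measure $f(x_y)-\beta$ annihilates $\ker T_p$. By Lemma 2 and (F3),

$$
f-\beta=\sum_Ba^B,
$$

with $a^B$ as in (6). The set $\mathcal A=\{B:a^B\ne0\}$ is nonempty, because $f$ is not constant.

Every terminal element $B$ of $\mathcal A$ is a subset of $\{y\}$. Otherwise (8) gives $\Delta_Ba^B=\Delta_B(f-\beta)=0$. Together with $(pa^B)_B=0$ and completeness, this would force $a^B=0$.

Let $H$ be initial in $\mathcal A$. By (6), there is an $F\in\mathcal I_H$ with $Q_Fa^H\ne0$. If $Q_F(f-\beta)\ne0$, then $F\subseteq\{y\}$. If not, then $Q_Fa^B\ne0$ for some $B\ne H$, so $F\subseteq B$ by (7) and Lemma 1(i). By Lemma 1(ii), $F$ lies in a terminal element, and again $F\subseteq\{y\}$. Covered sets are nonempty, so $F=\{y\}$. Thus some source $k$ with base $H$ has $y\in U_k\setminus H$.

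The set $\{y\}$ cannot belong to $\mathcal A$, since it would send an arrow to $H$. So the only terminal element is $\emptyset$. But $\emptyset$ sends an arrow to every other base, which forces $\mathcal A=\{\emptyset\}$. Therefore $B_k^*=H=\emptyset$. ∎

### A.6 Proof of Theorem 2

The map $p\mapsto T_p$ is continuous in operator norm. By (F3), the set $\mathcal O=\{p\in\mathcal P:T_p\text{ is onto}\}$ is open, and the constant $c$ can be chosen locally uniformly on it. By Lemma 2, $\mathcal O$ contains every complete law.

Let $\mathcal E$ be the set of pairs $(p,p')\in\mathcal O\times\mathcal O$ that have the same conditional density for every reduced source and different values of the estimand. This set is symmetric. It is a relatively open subset of a closed subset of $\mathcal P\times\mathcal P$, so it is completely metrizable.

Every complete $p$ is the first coordinate of a pair in $\mathcal E$. Indeed, Theorem 1 and Propositions 1 and 3 give a $q\in\ker T_p$, with $\int q=0$, that violates the condition of Proposition 1. Then $(p,p+tq)\in\mathcal E$ for small $t\ne0$.

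The first projection from $\mathcal E$ to $\mathcal P$ is an open map. To see this, let $(p,p')\in\mathcal E$ and $p_n\to p$. Then $T_{p_n}p'\to T_pp'=0$, so (F3) gives $q_n\in\ker T_{p_n}$ with $q_n\to p'$. The pairs $(p_n,q_n/\int q_n)$ converge to $(p,p')$ and eventually lie in $\mathcal E$. By symmetry the second projection is also open.

The image of the first projection is therefore open, and it is dense by Proposition 2. Since $\mathcal N^*(p)\subseteq\mathcal N(p)$, the estimand is unidentified at each of its points. This proves (a).

The preimage of a residual set under a continuous open map is residual. By Baire's theorem, $\mathcal E$ thus contains a pair in $\mathcal R\times\mathcal R$. Take $s_g=1$ and let $\pi_g$ be a sufficiently small constant. Then (3) defines valid mechanisms for $p'$ with the same observed law. This proves (b). ∎

### A.7 Proof of Proposition 4

For each $v$, choose a function $\chi_v$ of $x_v$ with range $\{-1,1\}$, and a positive probability $\mu_v$ under which $\chi_v$ has mean zero. Let $\chi_y=1$ exactly where $f$ is maximal, so that $\int f\chi_y\,d\mu_y>0$. Use $\mu=\bigotimes_v\mu_v$ in place of Lebesgue measure. Proposition 1 and the inclusion $\ker T_p\subseteq\mathcal N(p)$ hold with the same proofs.

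Put $\chi_F=\prod_{v\in F}\chi_v$ and $p=1+\varepsilon\sum_{F\ne\emptyset}\chi_F$. At $\varepsilon=0$ we have $T_p=\Pi$, so $T_p$ is onto for small $\varepsilon$. For $q=\sum_Fb_F\chi_F$, the equation $T_pq=0$ reads

$$
b_F=\sum_{E\subseteq B}\tau(F,E)\,b_E\quad(B\in\mathcal B,\ F\in\mathcal I_B),\qquad
\tau(F,E)=\int\chi_F\chi_E\,\frac{p}{p_B}\,d\mu .
$$

We have $p/p_B=1+\varepsilon\sum_{F'\not\subseteq B}\chi_{F'}+O(\varepsilon^2)$, and the symmetric difference of $F$ and $E$ is not contained in $B$. Hence $\tau(F,E)=\varepsilon+O(\varepsilon^2)$.

Take $W_0=\{y\},\dots,W_\ell$ from Lemma 1(iii). Set $b_{W_\ell}=1$, and set $b_E=0$ for every other uncovered set, including $\emptyset$. Solve for the remaining coefficients by a Neumann series. Then $b_{\{y\}}$ is a sum, over chains from $\{y\}$ to $W_\ell$, of products of the coefficients $\tau$.

At least one chain exists, namely $W_0,\dots,W_\ell$. If there are $\nu$ chains of the shortest length $d$, then $b_{\{y\}}=\nu\varepsilon^d+O(\varepsilon^{d+1})$. For small $\varepsilon>0$, therefore,

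$$
\int(f-\beta)q\,d\mu=b_{\{y\}}\int f\chi_y\,d\mu_y\ne0 .
$$

So the linear map $q\mapsto\big(T_pq,\int(f-\beta)q\,d\mu\big)$ is onto at this $p$. Its entries are rational functions of $p$, so a maximal minor is nonzero for almost every $p$. At each such law, $\beta$ is unidentified by Proposition 1. ∎

### A.8 Proof of Proposition 5

Let $\Gamma$ be the population version of $\Gamma_n$. For any $w\in\mathcal W$ and any bounded function $e$ of $x_{U_j}$,

$$
\mathbb E[\delta_jw_je]=\int e\,q^j\,dx,\qquad q^j=p_{U_j}\,w_j/w_j^0 .
$$

In particular $\Gamma(w^0)=0$.

Suppose that $\Gamma(w)=0$. Then each $q^j$ integrates to one, and any two have the same margin on the variables they share. Thus $Q_Fq^j$ is the same for all $j$ with $F\subseteq U_j$. Let $q$ be the sum of these components over all $F$ contained in some $U_j$. This is the classical solution of the marginal problem for signed measures (Kellerer, 1964).

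We have $q_{U_j}=q^j$ for every $j$. Hence $q\in\mathcal N(p)$ and $\int q=1$. If $\beta$ is identified, Proposition 1 gives

$$
\mathbb E[\delta_kw_kf(Y)]=\int fq\,dx=\beta .
$$

For each fixed $w$, the Glivenko–Cantelli theorem for weighted indicators of orthants gives $\Gamma_n(w)\to\Gamma(w)$ almost surely. The functions $\Gamma_n$ share a Lipschitz constant, so the convergence is almost surely uniform on the compact set $\mathcal W$. The same holds for $w\mapsto\hat{\mathbb E}[\delta_kw_kf(Y)]$. Every limit point of $\hat w$ is therefore a zero of $\Gamma$, and $\hat\beta_{IPW}\to\beta$ almost surely. ∎
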